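# Completing Gabor matrices without connectivity: a phase transition at redundancy two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of the matrix $\mathcal Gf(\lambda)\overline{\mathcal Gf(\mu)}$ from its entries with $|\lambda-\mu|\le r$. Here $\mathcal G$ is the Gabor transform and $\lambda,\mu$ belong to a square lattice of density $\rho$. Existing guarantees for convex completion require a graph attached to $f$ to be connected. We show that one additional linear matrix inequality removes this requirement if and only if $\rho\ge2$. The threshold is the same for mixtures of $k$ signals, and the bandwidth they need is proportional to $k$.

We also determine the worst-case error when the data are confined to a disc of radius $R$. It is $\exp(-\Theta(R^2))$ for $\rho>2$ and $\exp(-\Theta(R^{4/3}))$ for $\rho=2$, and it does not tend to zero for $\rho<2$. The estimates are uniform across the transition, and the completion is Hölder stable under noise.

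## 1. Introduction

Many phase retrieval algorithms work in two stages. They first estimate relative phases between nearby points and then assemble these into a global phase. Let $\varphi(t)=2^{1/4}e^{-\pi t^2}$, let $\pi(x,y)f(t)=e^{2\pi iyt}f(t-x)$, and let
$$\mathcal Gf(\lambda)=\langle f,\pi(\lambda)\varphi\rangle$$
be the Gabor transform of $f\in L^2(\mathbb R)$. In this setting the second stage is a matrix completion problem: one has to recover $\mathcal Gf(\lambda)\overline{\mathcal Gf(\mu)}$, for $\lambda,\mu$ in a lattice, from the band $|\lambda-\mu|\le r$.

### 1.1 Aim of this paper & related results

Jaming and Rathmair [10] work on the lattice $\mathfrak a\mathbb Z^2$, $\mathfrak a=1/\sqrt2$, where an explicit dual window is available. They estimate the band from spectrogram samples and then look for a positive semidefinite completion. Their error bound, based on work of Demanet and Jugnon [6], involves the spectral gap of a graph with vertex weights $|\mathcal Gf(\lambda)|^2$. Related guarantees assume nonvanishing signals [9] or, in higher rank, overlaps of full rank [3].

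That program does need such an assumption. If $\mathcal Gf$ vanishes at the lattice points with $0<|\lambda|\le r$, the sign of the coefficient at the origin can be flipped without changing the band. However, Gabor coefficients are redundant, and the flipped sequence need not come from a signal. This suggests a question.

> *Can redundancy take the place of connectivity? If so, how much redundancy is needed, and how much data?*

By polarization, the band can also be computed from lattice samples of spectrograms with the finitely many windows $\varphi+i^q\pi(u)\varphi$, where $u$ is a lattice point with $|u|\le r$. The closest earlier results therefore concern multi-window phase retrieval. For four windows in the span of the first two Hermite functions, Grohs, Liehr and Rathmair [7] proved uniqueness on lattices of density at least $4$. Sun and Zhou [13] lowered this to $2$ and showed that $2$ is optimal for those windows. Both results compare one signal with another and use infinitely many exact samples.

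For a single window, uniqueness on certain irregular separated sets is proved in [5]. The behaviour of linear Gaussian Gabor expansions near their critical density $1$ is studied in [4].

### 1.2 Contribution

We show that $\mathfrak a\mathbb Z^2$ is exactly the sparsest square lattice on which the answer is positive. On this lattice a band determines every positive operator of rank $k$ among all positive operators, so the convex relaxation is exact. On a sparser lattice no band determines all signals, however wide it is.

Our main result is quantitative. Suppose that a sufficiently wide band is known in a disc of radius $R$. The worst-case error near the centre is then as follows, and it is attained by a semidefinite program (SDP).

| density of the lattice | worst-case error |
|---|---|
| $\rho>2$ | $\exp(-\Theta(R^2))$ |
| $\rho=2$ | $\exp(-\Theta(R^{4/3}))$ |
| $\rho<2$ | bounded away from $0$ |

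### 1.3 Main ideas

*Determinants.* The difference of two completions is a Hermitian kernel which vanishes on the band and has at most $k$ negative squares. Such signature conditions are familiar from quantum tomography [2]. We form $n\times n$ determinants of translates of this kernel, as in difference Nevanlinna theory [8]. They grow like a product of $n$ Bargmann transforms, and they vanish to order at least $n/2$ on the lattice. Hence density two is critical for every $n$. For $n=2$ this parallels the combination of a Wronskian with Perelomov's theorem [12] in [7, 13].

*Walls.* At density two these zeros exactly balance the growth. The number of additional zeros decides the rate. Where there are few of them, local linear relations can be glued together, and the determinant is small. Thus a determinant of size $e^{-L^2}$ has at least $cL$ additional zeros in a box of side about $L$. A disc of radius $R$ contains $R^2/L^2$ such boxes, and the balance $L^2=R^2/L$ gives $L^2=R^{4/3}$. Signals whose coefficients live on alternating stripes show that this is sharp.

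### 1.4 Outline

Section 2 states the program and the results. Section 3 collects tools, and Section 4 contains the gluing argument. Section 5 proves the positive results, and Section 6 constructs the counterexamples.

## 2. Algorithm and Results

### 2.1 The completion scheme

We identify $\mathbb R^2$ with $\mathbb C$, write $D_R(p)$ for a closed disc, and put $D_R=D_R(0)$. Throughout,
$$\Lambda=a\mathbb Z^2,\qquad \rho=a^{-2},\qquad \eta=\rho-2,\qquad \Lambda_R=\Lambda\cap D_R,$$
$$\mathcal P_{r,R}=\{(\lambda,\mu)\in\Lambda_R\times\Lambda_R:\ |\lambda-\mu|\le r\}.$$
The mesh size $a$ ranges over a fixed compact interval $I\subset(0,\infty)$.

For $z=x+iy$ let $\varphi_z=e^{\pi ixy}\pi(x,-y)\varphi$. Then
$$\langle f,\varphi_z\rangle=\mathcal Bf(z)e^{-\pi|z|^2/2},$$
where the Bargmann transform $\mathcal B$ is unitary from $L^2(\mathbb R)$ onto the Fock space [14]. The *kernel* of a bounded operator $A$ is
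$$K_A(z,w)=\langle A\varphi_w,\varphi_z\rangle .$$
For $A=f\otimes\bar f=\langle\cdot,f\rangle f$, this is the matrix from the introduction, up to a reflection and known unimodular factors.

Let $G=(\langle\varphi_\mu,\varphi_\lambda\rangle)_{\lambda,\mu\in\Lambda_R}$ be the Gram matrix.

**Algorithm 1.** Given data $(T_p)_{p\in\mathcal P_{r,R}}$ and a tolerance $\varepsilon\ge0$, solve the SDP
$$\text{find }Y\in\mathbb C^{\Lambda_R\times\Lambda_R}\quad\text{s.t.}\quad 0\preceq Y\preceq G,\qquad |Y_p-T_p|\le\varepsilon,\quad p\in\mathcal P_{r,R}.$$

The new ingredient, compared with the completion step of [10], is the constraint $Y\preceq G$.

### 2.2 Completion from the full band

**Definition 2.1.** The pair $(a,r)$ *completes rank $k$* if the following holds. Whenever $A,B\succeq0$ are bounded operators, $\operatorname{rank}A\le k$, and $K_A=K_B$ on $\mathcal P_{r,\infty}$, we have $A=B$.

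Note that the rank of $B$ is unrestricted.

**Theorem 2.2.** *Let $k\ge1$.*

1. *If $\rho\ge2$ and $r\ge\big(k-1+\lceil \frac{k}{\rho-1}\rceil\big)a$, then $(a,r)$ completes rank $k$. In particular, $r=(2k-1)a$ suffices whenever $\rho\ge2$.*
2. *If $\rho<2$, then $(a,r)$ does not complete rank one for any $r$.*
3. *If $r<ka$, then $(a,r)$ does not complete rank $k$, whatever the density.*

The least admissible radius is therefore exactly $ka$ when $\rho\ge k+1$. For $2\le\rho<k+1$ we determine it only up to a factor of two.

### 2.3 Completion from finitely many noisy entries

For $1\le R<\infty$ put
$$N(a,R)=\begin{cases}R^{4/3}+\eta R^2,&\eta\ge0,\\ \min\{R^{4/3},\eta^{-2}\},&\eta<0.\end{cases}$$

**Theorem 2.3.** *There are $c,C>0$, depending only on $k$ and $I$, with the following property. Let $r\ge2ka$ and $0\le\varepsilon<1$. Let $A,B\succeq0$ be bounded operators with $\operatorname{rank}A\le k$ and $K_A(z,z),K_B(z,z)\le1$ for all $z$. Suppose that*
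$$|K_A-K_B|\le\varepsilon\quad\text{on }\mathcal P_{r,R},$$
*and set $N=\min\{N(a,R),\ln\frac1\varepsilon\}$. Then*
$$|K_A(z,w)-K_B(z,w)|\le Ce^{-cN}\qquad\text{for }|z|\le cR,\quad |z-w|\le c\sqrt N .$$

The order of $N(a,R)$ cannot be improved by any method, even for noiseless data of rank one.

**Theorem 2.4.** *Let $r>0$, and let $u$ be the smallest multiple of $a$ exceeding $r$. For every $R\ge1$ there are $f_\pm$ with $\|f_\pm\|_2\le1$ such that the kernels $K_\pm$ of $f_\pm\otimes\bar f_\pm$ agree on $\mathcal P_{r,R}$, while*
$$|K_+(0,u)-K_-(0,u)|\ge e^{-CN(a,R)}.$$
*The constant $C$ depends only on $r$ and $I$.*

**Corollary 2.5.** *Let $r\ge2ka$ and $R\ge R_0\ge1$. Suppose that $0\preceq A\preceq\mathrm{Id}$ has rank at most $k$, and that $|T_p-K_A(p)|\le\varepsilon$ on $\mathcal P_{r,R}$. Then Algorithm 1 is feasible, and every solution satisfies*
$$\max_{\lambda,\mu\in\Lambda_{R_0}}|Y_{\lambda,\mu}-K_A(\lambda,\mu)|\le C'\big(\varepsilon^c+e^{-cN(a,R)}\big),$$
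*where $c=c(k,I)>0$ and $C'=C'(k,I,R_0)$.*

*Proof.* Let $V:\mathbb C^{\Lambda_R}\to L^2(\mathbb R)$ map the unit vectors to the $\varphi_\lambda$. It is injective, and $G=V^*V$. The matrix $V^*AV$ is feasible.

If $Y$ is feasible, then $B=VG^{-1}YG^{-1}V^*$ satisfies $V^*BV=Y$ and $0\preceq B\preceq VG^{-1}V^*\preceq\mathrm{Id}$. We may assume $\varepsilon<\frac12$ and apply Theorem 2.3 with $2\varepsilon$. Since $N\le CR^2$, the theorem covers $\Lambda_{R_0}\times\Lambda_{R_0}$ once $N$ exceeds a constant depending on $R_0$. For smaller $N$ the claim is trivial, as all entries are bounded by $1$. ∎

**Remark 2.6** (The critical lattice)**.** To reach accuracy $\varepsilon$ on a fixed region from noiseless data, the radius $R$ must be of order $\ln^{3/4}\frac1\varepsilon$ on $\mathfrak a\mathbb Z^2$. On every denser lattice it is of order $\ln^{1/2}\frac1\varepsilon$. The critical behaviour extends over the window $|\rho-2|\lesssim R^{-2/3}$.

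**Remark 2.7** (What connectivity is still needed for)**.** Two Gaussian bumps at distance $C\sqrt{\ln(1/\varepsilon)}$ have a relative sign which is invisible at noise level $\varepsilon$. So the restriction on $|z-w|$ in Theorem 2.3 cannot be dropped, and connectivity remains relevant over longer distances. Our constants are not explicit, and we make no claim about numerical performance.

## 3. Terminology and Prerequisites

### 3.1 General notation

From now on $n\le2k+1$. Constants $c,C>0$ depend only on $k$ and $I$, and "large" means larger than such a constant. Singular values are denoted by $s_1\ge s_2\ge\dots$. All matrices below have bounded size. By the Cauchy–Binet formula,
$$s_j^{\,j}\le C\max\{|d|:\ d\text{ is a }j\times j\text{ minor}\}.\tag{1}$$

A function $g$ has *weight $\nu$* if $g(z)e^{\nu\pi|z|^2/2}$ is entire. Weights add under multiplication. If $g$ has weight $\nu$, then so does
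$$g_u(z)=e^{-i\nu\pi\operatorname{Im}(z\bar u)}g(z+u).$$
Thus the lemmas below, which are stated at the origin, apply about any centre.

We call $F:\mathbb C\to\mathbb C^n$ *admissible* if its components have weight one and are bounded by $1$. Cauchy's estimate then gives $|F_u(z)-F_u(0)|\le C|z|$. For a tuple $X$ of points, $F[X]$ is the matrix with columns $F(x)$, $x\in X$.

Unimodular factors in the columns change neither singular values nor moduli of minors. For a finite set $S$ this has two consequences. First, each $j\times j$ minor of $F[z+S]$ has the modulus of a bounded function of weight $j$. Second, the singular values of $F[z+S]$ are Lipschitz in $z$. Hence, if $\#S=n$,
$$s_{j+1}(F[\lambda+S])\le\delta\quad\Longrightarrow\quad|\det F[z+S]|\le C\delta^{\,n-j}\ \text{ on }D_\delta(\lambda).\tag{2}$$

For a kernel $K$ we write $K[X,X']=(K(x,x'))_{x\in X,x'\in X'}$. If $K=K_\Delta$, $|K|\le1$ and $X'$ is an $n$-tuple, then
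$$F(z)=(K(z,x'))_{x'\in X'}\tag{3}$$
is admissible, and $F[X]=K[X,X']^T$.

### 3.2 Hermitian block matrices

**Lemma 3.1.** *Let $H=\begin{pmatrix}H_{11}&H_{12}\\H_{12}^*&H_{22}\end{pmatrix}$ be Hermitian, with $j\times j$ blocks and entries bounded by $1$.*

1. *If the entries of $H_{11}$ are bounded by $\varepsilon$, then $|\det H_{12}|^2\le|\det H|+C\varepsilon$.*
2. *If, in addition, $H$ has fewer than $j$ negative eigenvalues, then $|\det H_{12}|^2\le C\varepsilon$.*
3. *In all cases, $|\det H_{12}|^2\le|\det H_{11}\det H_{22}|+Cs_{j+1}(H)$.*

*Proof.* Replace $H_{11}$ by zero to obtain $H_0$. Then $|\det H_0|=|\det H_{12}|^2$, which gives part 1.

If $H_0$ is invertible, it has $j$ negative eigenvalues, because its form vanishes on a subspace of dimension $j$. Each of them has modulus at least $c|\det H_0|$. Under the hypothesis of part 2, Weyl's inequality gives $c|\det H_0|\le\|H-H_0\|\le C\varepsilon$.

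Finally, $H$ is within $s_{j+1}(H)$ of a matrix $VDV^*$, where $V$ has size $2j\times j$ and $D$ is real and diagonal. For that matrix, part 3 holds with equality and without error term. ∎

### 3.3 Jensen's inequality with approximate zeros

Let $L$ be large and let $\Lambda'$ be a translate of $\Lambda$. Put $\ell(z)=\ln(L/|z|)$ for $1\le|z|\le L-1$, and $\ell(z)=0$ otherwise. Then
$$\sum_{\lambda\in\Lambda'}\ell(\lambda)=\frac\pi2\rho L^2+O(\ln L),\qquad \sum_{\lambda\in Z}\ell(\lambda)\le CL\sqrt{\#Z}\quad(Z\subset\Lambda').\tag{4}$$

For the first formula, compare the sum with $\rho\int_{D_L}\ln(L/|z|)=\frac\pi2\rho L^2$, using square cells centred at the lattice points. The $O(1)$ cells near the origin contribute an error $O(\ln L)$. The $O(L)$ cells near the boundary contribute $O(1/L)$ each. Every other cell contributes $O(|\lambda|^{-2})$ by the midpoint rule. The second formula follows from $\sum\ell(\lambda)^2\le CL^2$.

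**Lemma 3.2.** *There is $C_0$ such that the following holds for large $L$ and $0<\delta\le e^{-C_0L^2}$. Let $g$ have weight $n$, and let $m_\lambda\in\{0,\dots,n\}$ for $\lambda\in\Lambda'\cap D_L$. Suppose that $|g|\le L^2\delta^{m_\lambda}$ on $D_\delta(\lambda)$ whenever $m_\lambda\ge1$. Then, for every $\xi\in D_L$,*
$$|g(0)|\le\exp\Big(\frac\pi2nL^2-\sum_\lambda m_\lambda\ell(\lambda)\Big)\max_{|z|=L}|g(z)e^{-\xi z}|+e^{-L^2}.$$

*Proof.* Define
$$\tilde g(z)=g(z)e^{n\pi|z|^2/2-\xi z},\qquad \Pi(z)=\prod_{1\le|\lambda|\le L-1}\Big(\frac{L(z-\lambda)}{L^2-\bar\lambda z}\Big)^{m_\lambda}.$$
Then $\tilde g$ is entire, $|\Pi|=1$ on $|z|=L$, and $|\Pi(0)|=\exp(-\sum m_\lambda\ell(\lambda))\le1$. The residue theorem gives
$$\Big|\frac{\tilde g(0)}{\Pi(0)}\Big|\le\max_{|z|=L}|\tilde g|+\sum_{\Pi(\lambda)=0}\Big|\operatorname{Res}_\lambda\frac{\tilde g(z)}{z\Pi(z)}\Big|.$$

In the residue at $\lambda$ we may replace $\tilde g$ by its Taylor polynomial of degree $m_\lambda-1$. By Cauchy's estimate on $D_\delta(\lambda)$, its coefficients are at most $e^{CL^2}\delta$.

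We compute this residue on the circle $|z-\lambda|=a'$, where $a'=\min\{a,1\}/3$. There $|z|\ge\frac23$ and
$$-\ln|\Pi(z)|\le n\sum_{\mu\in\Lambda',\ a'\le|z-\mu|\le2L}\ln\frac{2L}{|z-\mu|}\le CL^2 .$$
The residues therefore add up to at most $e^{CL^2}\delta$. Take $C_0=C+1$. ∎

### 3.4 Two classical facts

The first is Cartan's minimum modulus theorem [11, Chapter I, Theorem 11]. For each $\beta>0$ there is $C_\beta$ with the following property. If $h$ is entire, $h(0)=1$ and $t>0$, then
$$\ln|h(z)|\ge-C_\beta\ln\max_{D_{2et}}|h|$$
holds in $D_t$ outside a family of discs whose radii add up to at most $\beta t$.

The second concerns the Weierstrass function $\sigma$ of the square lattice $\Lambda$. It is entire, its zeros are simple and form the set $\Lambda$, and $|\sigma(z)|e^{-\rho\pi|z|^2/2}$ is $\Lambda$-periodic [14, Chapter 1].

## 4. From local rank to global rank

In this section $\rho\ge\frac32$, the map $F:\mathbb C\to\mathbb C^n$ is admissible, and $L$ is large. For $S\subset\Lambda$ and $v\in\{a,ia\}$ we write $S^v=S\cup(S+v)$.

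**Lemma 4.1** (Gluing)**.** *There is $\tau>0$ with the following property. Let $0\in S\subset\Lambda$, $\#S\le n$, $1\le j<n$ and $0<\delta\le e^{-C_0L^2}$. Let $Q=\Lambda'\cap[-2L,2L]^2$. Call $\lambda\in Q$ good if $s_j(F[\lambda+S])\ge\delta$, and bad otherwise. Suppose that*

- **(a)** *at most $\tau L$ rows of $Q$ contain a bad point, and some column of $Q$ contains none;*
- **(b)** *$s_{j+1}(F[\lambda+S^v])\le\delta^2$ for every good $\lambda$ and both values of $v$.*

*Then $|\det F[X]|\le e^{-L^2/3}$ for every $n$-tuple $X$ in $D_L$.*

We take $\tau$ so small that $Q$ has more than $\tau L$ rows and columns. Then (a) holds whenever there are at most $\tau L$ bad points.

*Proof.* For good $\lambda$, let $P_\lambda$ be the orthogonal projection onto the span of the first $j$ left singular vectors of $F[\lambda+S]$. By (b),
$$|(1-P_\lambda)F(\lambda)|\le\delta^2.$$

Suppose that $\lambda$ and $\lambda+v$ are good, and let $P$ be the analogous projection for $F[\lambda+S^v]$. A unit vector in the range of $P_\lambda$ has the form $F[\lambda+S]x$ with $|x|\le1/\delta$. Hence (b) gives $\|(1-P)P_\lambda\|\le\delta$. Since the two projections have equal rank, $\|P-P_\lambda\|\le\delta$. The same holds for $P_{\lambda+v}$, and so
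$$\|P_\lambda-P_{\lambda+v}\|\le2\delta.$$

Call a row *clean* if it has no bad point. By (a), any two points of clean rows are joined by a path of at most $CL$ good points. Fix one such point $\lambda_0$. As $j<n$, there is a unit vector $\zeta\in\ker P_{\lambda_0}$. The function $h=\langle F,\zeta\rangle$ has weight one, is bounded by $\sqrt n$, and satisfies $|h|\le CL\delta$ on clean rows. Consequently $|h|\le L^2\delta$ within distance $\delta$ of their points.

Apply Lemma 3.2 about any $z\in D_L$, with $\xi=0$, with $m_\lambda=1$ on clean rows, and with $m_\lambda=0$ elsewhere. The other rows contain at most $C\tau L^2$ points. By (4), the exponent is at most
$$\frac\pi2(1-\rho)L^2+C\sqrt\tau L^2+C\ln L\le-\frac{L^2}2$$
if $\tau$ is small. Thus $|h|\le Ce^{-L^2/2}$ on $D_L$. This gives $s_n(F[X])\le Ce^{-L^2/2}$, and the claim follows. ∎

A subset of $\Lambda$ is *connected* if it is connected in the nearest-neighbour graph. A connected set of $n$ points has diameter at most $(n-1)a$. The next lemma says that linear independence is detected by a translate of such a set.

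**Lemma 4.2.** *Suppose that $|\det F[X]|\ge e^{-L^2}$ for some $n$-tuple $X$ in $D_L$. Then there are a connected set $S\ni0$ with $n$ points and a point $z\in D_{CL}$ such that*
$$|\det F[z+S]|\ge e^{-CL^2}.$$

*Proof.* For $j=1,\dots,n$ we construct a connected set $S_j\ni0$ with $j$ points, a number $L_j\in[2L,CL]$, and $z_j\in D_{L_j}$ such that
$$s_j(F[z_j+S_j])\ge e^{-L_j^2}.$$
The case $j=n$ proves the lemma. For $j=1$ take $S_1=\{0\}$, $L_1=2L$ and any $z_1\in X$.

Suppose that step $j<n$ is complete. By (1), some $j\times j$ minor of $F[z+S_j]$ has modulus $|g(z)|$, where $g$ is bounded, has weight $j$, and satisfies $|g(z_j)|\ge e^{-CL_j^2}$. Apply Cartan's theorem with $t=4L_j$ to $g_{z_j}(z)e^{j\pi|z|^2/2}/g(z_j)$. We obtain $\delta=e^{-CL_j^2}$, with $C\ge C_0$, such that
$$s_j(F[z+S_j])\ge c|g(z)|\ge\delta$$
on $[-2L_j,2L_j]^2$, outside discs of total radius at most $\min\{1,a\tau/2\}L_j$.

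Some vertical line $\operatorname{Re}z=x$ with $|x|\le2L_j$ misses these discs. On average over $y\in[0,a)$, at most $\tau L_j$ of the lines $\operatorname{Im}z\in y+a\mathbb Z$ meet them. So condition (a) of Lemma 4.1 holds at scale $L_j$ for a suitable $\Lambda'=x+iy+\Lambda$.

The conclusion of that lemma fails, since $e^{-L_j^2/3}<e^{-L^2}$. Hence (b) fails for some good $\lambda$ and some $v$. There is therefore $u\in S_j+v$ such that $F(\lambda+u)$ has distance at least $c\delta^2$ from the range of $F[\lambda+S_j]$.

Put $S_{j+1}=S_j\cup\{u\}$ and $z_{j+1}=\lambda$. This set is connected, and the columns of $F[\lambda+S_{j+1}]$ span a volume of at least $c\delta^{j+2}$. Thus $s_{j+1}(F[\lambda+S_{j+1}])\ge c\delta^{j+2}$, and we may take $L_{j+1}=CL_j$. ∎

## 5. Proofs of the completion theorems

### 5.1 Proof of Theorem 2.2, part 1

Suppose that $\Delta=B-A\ne0$. Rescale so that $\|\Delta\|\le1$, and put $K=K_\Delta$. Every matrix $K[X,X]$ has at most $k$ negative eigenvalues. Let
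$$n=\min\Big\{\operatorname{rank}\Delta,\ k+\Big\lceil\frac k{\rho-1}\Big\rceil\Big\}\le2k .$$

The $\varphi_z$ span a dense subspace. Hence there is an $n$-tuple $X'$ for which the components of the map $F$ in (3) are linearly independent. Then $\det F[X]\ne0$ for some $X$. Lemma 4.2, with $L$ sufficiently large, yields a connected set $S$ and a function $g\not\equiv0$ of weight $n$ such that $|g(z)|=|\det F[z+S]|$. Gabor transforms vanish at infinity, and therefore so does $g$.

Let $\lambda\in\Lambda$. Since $\operatorname{diam}S\le r$, we have $K[\lambda+S,\lambda+S]=0$. If $F[\lambda+S]$ has a nonzero $j\times j$ minor, then Lemma 3.1 with $\varepsilon=0$ shows that
$$2j\le\operatorname{rank}\Delta\qquad\text{and}\qquad j\le k.$$
Whichever term attains the minimum defining $n$, it follows that $j\le n-n/\rho$. By (2), $g$ vanishes to order at least $d=\lceil n/\rho\rceil$ at $\lambda$.

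The function $g(z)e^{n\pi|z|^2/2}\sigma(z)^{-d}$ is thus entire. Where $\operatorname{dist}(z,\Lambda)\ge a/3$, it is bounded by $C|g(z)|$. The maximum principle on large squares shows that it is zero, a contradiction. ∎

### 5.2 Proof of Theorem 2.3

Put $K=\frac12(K_B-K_A)$. Then $|K|\le1$, and every matrix $K[X,X]$ has at most $k$ negative eigenvalues.

We may assume that $N$ is large. Then $\eta\ge-1/(2k+2)$, so Section 4 applies. Note also that $\varepsilon\le e^{-N}$ and $N\le CR^2$.

Let $R_n=2^{n-2k-3}R$, and choose $c_{2k+2}>0$ such that $c_{2k+2}\sqrt N\le R/2$. For $n=2k+1,\dots,1$ we find constants $0<c_n\le c_{n+1}$ such that, with $L_n=c_n\sqrt N$,
$$|\det K[X,X']|\le e^{-L_n^2}\quad\text{for all }|p|\le R_n\text{ and all $n$-tuples }X,X'\text{ in }D_{L_n}(p).\tag{$P_n$}$$
The theorem follows from $(P_1)$.

Fix $n$, and assume $(P_{n+1})$ if $n\le2k$. Write
$$L'=L_{n+1},\qquad R'=R_{n+1},\qquad j=\lfloor n/2\rfloor,\qquad L=t\sqrt N.$$
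We show that $c_n=t$ works if $t$ is small and $N$ is large in terms of $t$. None of the constants below depends on $t$.

Call a quantity *negligible* if it is at most $Ce^{-cN}$. For $t$ and $N$ as described, negligible quantities are smaller than each of the finitely many expressions $e^{-CL^2}$ that occur below. Likewise, each multiple $CL$ that occurs is smaller than $\min\{L',R'\}/8$.

**a) The local rank is essentially at most $j$.** Let $|p|\le R'$. Let $X\subset\Lambda\cap D_{L'}(p)$ have at most $2n$ points and diameter at most $r$, and let $X'$ be an $n$-tuple in $D_{L'}(p)$. We claim that
$$s_{j+1}(K[X,X'])\ \text{ is negligible.}\tag{5}$$

Since $X\subset\Lambda_R$, the entries of $K[X,X]$ are bounded by $\varepsilon$. By (1) it suffices to bound the minors of order $j+1$. If $n=2k+1$, then $j+1>k$, and part 2 of Lemma 3.1 applies. If $n\le2k$, use part 1. The determinant appearing there has order $2j+2\ge n+1$, so it is negligible by $(P_{n+1})$ and Laplace expansion. This proves (5).

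Now suppose that $(P_n)$ fails with $c_n=t$, for some $p$, $X$ and $X'$. Apply Lemma 4.2 about $p$ to the map (3). We obtain a connected set $S\ni0$ with $n$ points and $z_1\in D_{CL}(p)$ such that
$$|\det K[z_1+S,X']|\ge e^{-CL^2}.\tag{6}$$

**b) Odd $n$.** Let $M=C_1L$ and $\delta=e^{-C_0M^2}$. By (5) and (2), Lemma 3.2 applies about $z_1$, with radius $M$, to the determinant in (6). We take $\xi=0$ and $m_\lambda=n-j=(n+1)/2$ at every lattice point.

Since $\rho(n+1)/2\ge n+\frac12$, formula (4) gives
$$|\det K[z_1+S,X']|\le Ce^{-M^2/2}.$$
For large $C_1$ this contradicts (6).

**c) Even $n$: choice of a centre.** Let $n=2j\le2k$, and put
$$\Phi(z)=|\det K[z+S,z+S]|^{1/2}.$$
Consider part 3 of Lemma 3.1 for two $n$-tuples in a disc of radius $L'$ centred in $D_{R'}$. Its error term is negligible by $(P_{n+1})$ and (1). Hence (6) implies $\Phi(z_1)\ge e^{-U}$, where $U=C_2L^2$. Also $\Phi\le C\le e^U$ everywhere.

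Set $\kappa=32U/R'^2$, and let $z_0$ maximize $\Phi(z)e^{-\kappa|z-z_1|^2}$ over $\mathbb C$. Then $\Phi(z_0)\ge e^{-U}$ and $|z_0-z_1|\le R'/4$. In particular $|z_0|\le R'$. With $\xi=2\kappa\,\overline{(z_0-z_1)}$, maximality gives
$$\Phi(z_0+z)\le\Phi(z_0)\,|e^{\xi z}|\,e^{\kappa|z|^2}.$$
Put $M=18\sqrt U$. For small $t$ we have $|\xi|\le16U/R'\le M$.

Now let $F$ be the map (3) with $X'=z_0+S$. Choose $g$ of weight $n$ such that $|g(z)|=|\det F[z_0+z+S]|$. Then
$$|g(0)|=\Phi(z_0)^2\ge e^{-2U}.$$
By part 3 of Lemma 3.1 again, $|g(z)|\le\Phi(z_0+z)\Phi(z_0)$ on $|z|=M$, up to a negligible error. It follows that
$$\max_{|z|=M}|g(z)e^{-\xi z}|\le2e^{\kappa M^2}|g(0)|.\tag{7}$$

**d) Even $n$: counting additional zeros.** Let $\delta=e^{-C_0M^2}$. Consider Lemma 4.1 about $z_0$, at scale $M/6$, for the lattice $\Lambda$. Condition (b) holds by (5), because $\operatorname{diam}S^v\le na\le r$. The conclusion would give $|g(0)|\le e^{-3U}$, which is false. So there are more than $\tau M/6$ bad points, and they all lie in $D_{M/2}(z_0)$.

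We now apply Lemma 3.2 to $g$ with radius $M$. By (5) and (2), we may take $m_\lambda=j+1$ at the bad points and $m_\lambda=j$ at all other lattice points. At all but $O(1)$ of the bad points we have $\ell\ge\ln2$. With $c_*=\tau\ln2/6$, formulas (4) and (7) give
$$|g(0)|\le2\exp\Big(\big(\kappa-\tfrac\pi2j\eta\big)M^2-c_*M+C\ln M\Big)|g(0)|+e^{-M^2}.$$
Since $e^{-M^2}\le|g(0)|/2$ and $M$ is large, we conclude that
$$\big(\kappa-\tfrac\pi2j\eta\big)M\ge\frac{c_*}2 .\tag{8}$$

On the other hand,
$$\kappa\le Ct^2N/R^2,\qquad M\le Ct\sqrt N.$$
If $N\le2\eta R^2$, then the left side of (8) is negative for small $t$. Otherwise the definition of $N(a,R)$ gives $N\le2R^{4/3}$, and also $N\le\eta^{-2}$ if $\eta<0$. The left side of (8) is then at most $Ct^3+Ct$.

In both cases (8) fails for small $t$. This proves $(P_n)$ and completes the induction. ∎

## 6. Counterexamples

### 6.1 Proof of Theorem 2.4 and of Theorem 2.2, part 2

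In this subsection constants may also depend on $r$. Let $b=\lfloor r/a\rfloor$, so that $u=(b+1)a$. The *column* of $\lambda\in\Lambda$ is the integer $\operatorname{Re}\lambda/a$.

We use two integer parameters $W\ge2b+2$ and $0\le h\le W+b$, and put
$$P=2Wa,\qquad\nu=\frac\rho{2W},\qquad m=W+b-h,\qquad\kappa=1-m\nu=\frac{\rho h-\eta W-\rho b}{2W}.$$
The parameters will be chosen so that
$$\kappa\ge c\,\frac{h+1}W.\tag{9}$$

**A theta function.** The function
$$\theta(z)=e^{\pi\nu(z^2-|z|^2)/2}\sum_{q\in\mathbb Z}(-1)^qe^{-\pi\nu(z-(q+\frac12)P)^2}$$
has weight $\nu$. Since $\nu P^2=2W$, the triangle inequality gives $|\theta|\le2$.

The series is odd and changes sign under $z\mapsto z+P$. Since $\nu Pa=1$, it is multiplied by a nonzero factor under $z\mapsto z+ia$. Thus $\theta$ vanishes on all columns divisible by $2W$.

At $z=xP$ with $\frac1{2W}\le x\le\frac12$, the ratio of the $q$-th term to the zeroth has modulus
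$$e^{-2\pi Wq(q+1-2x)}\le e^{-2\pi|q|}.$$
So the zeroth term dominates. By symmetry and periodicity,
$$|\theta(aq)|\ge\tfrac12e^{-\pi W/2}\qquad\text{for }q\in\mathbb Z\setminus2W\mathbb Z.\tag{10}$$

**A signal that vanishes on stripes.** Let $Z$ consist of the points of $\Lambda_{R+u}$ whose column is congruent modulo $2W$ to one of $m+1,\dots,W+b$.

At most $8sh/W$ such columns lie in $[-s,s]$. This is clear if $h\ge W/4$. If $h<W/4$, there are none for $s<W/2$, and at most $h(s/W+1)$ for larger $s$. Therefore $\#(Z\cap D_s)\le Cs^2h/W$ for all $s>0$, and
$$\sum_{\lambda\in Z}|\lambda|^{-1}\le CRh/W.$$

Define
$$g(z)=e^{-\kappa\pi|z|^2/2}\prod_{q=1}^m\theta_{-aq}(z)\prod_{\lambda\in Z}\Big(1-\frac z\lambda\Big).$$
This function has weight one. It vanishes at all points of $\Lambda_{R+u}$ in the columns $1,\dots,W+b$ modulo $2W$. By (10) we have $|g(0)|\ge e^{-CW^2}$. Moreover,
$$|g(z)|\le2^m\exp\Big(\frac{CRh}W|z|-\frac{\kappa\pi}2|z|^2\Big).$$
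Together with (9), this gives $\|g\|_{L^2(\mathbb C)}\le\exp(CW+ChR^2/W)$.

Hence there is a unit vector $f_1$ with $\langle f_1,\varphi_z\rangle=g(z)/\|g\|_2$, and
$$|\langle f_1,\varphi_0\rangle|\ge\exp\big(-C(W^2+hR^2/W)\big).\tag{11}$$

**The pair $f_\pm$.** Define a unit vector $f_2$ by $\langle f_2,\varphi_z\rangle=g_u(-z)/\|g\|_2$. Then $|\langle f_2,\varphi_z\rangle|=|\langle f_1,\varphi_{u-z}\rangle|$.

Within $\Lambda_R$, the coefficients of $f_1$ are supported in the columns $b+1-W,\dots,0$ modulo $2W$. Those of $f_2$ are supported in the columns $b+1,\dots,W$ modulo $2W$. The two supports are at distance at least $u>r$.

Put $f_\pm=\frac12(f_1\pm f_2)$. Then $K_+-K_-$ is the kernel of $\frac12(f_1\otimes\bar f_2+f_2\otimes\bar f_1)$. It vanishes on $\mathcal P_{r,R}$, and
$$|K_+(0,u)-K_-(0,u)|=\tfrac12|\langle f_1,\varphi_0\rangle|^2.$$

**Choice of parameters.** For any $\eta$, write $\eta_+=\max\{\eta,0\}$ and take
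$$W=2b+2+\lfloor R^{2/3}\rfloor,\qquad h=\min\big\{W+b,\ 2b+1+\lceil2\eta_+W/\rho\rceil\big\}.$$
Then either $\kappa=1$ or $\kappa\ge\rho h/(4W)$, so (9) holds. Furthermore,
$$W^2+hR^2/W\le C(R^{4/3}+\eta_+R^2).$$

If $\eta<0$, we may instead take $h=0$ and $W=\lceil4(b+1)/|\eta|\rceil$. Then $\kappa\ge1/W$ and $W^2\le C\eta^{-2}$. Inserting the better of the two choices in (11) proves Theorem 2.4.

With the second choice, $Z$ is empty and $f_\pm$ do not depend on $R$. Their kernels therefore agree on $\mathcal P_{r,\infty}$, which proves part 2 of Theorem 2.2. ∎

### 6.2 Proof of Theorem 2.2, part 3

We extend the lattice counterexamples of Alaifari and Wellershoff [1], which correspond to $k=1$. Let $\chi(z)=e^{2\pi iz/a}$, and define $f_q\in L^2(\mathbb R)$ by $\mathcal Bf_q=\chi^q$. Consider the polynomial
$$\mathsf p(s,t)=i\prod_{|j|<k}(s-e^{2\pi j}t)=\sum_{q=0}^{2k-1}\gamma_q\,s^qt^{2k-1-q}.$$
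Its coefficients are purely imaginary, and $\mathsf p(t,s)=-\mathsf p(s,t)$. Hence $\gamma_{2k-1-q}=\bar\gamma_q$.

The nonzero operator
$$\Delta=\sum_q\gamma_q\,f_q\otimes\bar f_{2k-1-q}$$
is therefore a sum of $k$ operators of the form $f\otimes\bar f'+f'\otimes\bar f$. Each of these is a difference of two positive operators of rank at most one. Thus $\Delta=B-A$, where $A,B\succeq0$ have rank at most $k$.

Finally,
$$K_\Delta(z,w)=\mathsf p\big(\chi(z),\overline{\chi(w)}\big)\,e^{-\pi(|z|^2+|w|^2)/2},$$
and $\chi(\lambda)=e^{-2\pi\operatorname{Im}\lambda/a}$ for $\lambda\in\Lambda$. So $K_\Delta(\lambda,\mu)=0$ for all lattice points with $|\lambda-\mu|<ka$. ∎
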